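\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Sset}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the Stability Region of Shared FIFO Queues under Queue-State Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou, Seferoglu, and Koyuncu on the stability region of First-In, First-Out (FIFO) queues that carry several flows each and compete for one wireless medium. We work in their model. The ON/OFF channels are i.i.d.\ over time and independent across queues, every queue always has a head-of-line packet, the flow of each new head packet is drawn independently, and the scheduler sees only which queues are ON. The proof rests on one observation: in steady state, the head packet of an ON queue is distributed exactly like the packet that would replace it. No transition probabilities or balance equations are needed. We also show that the resulting inequalities are equivalent to rate stability from every initial state, provided that the policy starves no queue. This proviso can be dropped when every channel has a positive OFF probability, but not in general.
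\end{abstract}

\section{Introduction}

A wireless transmitter with few buffers has to store packets for different receivers in the same First-In, First-Out (FIFO) queue. When the channel of the head-of-line (HOL) packet is down, the whole queue waits. When several such queues share a medium, each scheduling decision also changes a HOL packet, and with it the future availability of a queue.

Zhou, Seferoglu, and Koyuncu determined the stability region of this system, for any numbers of queues and flows, under policies that see only which queues are able to transmit \cite[Theorem~2]{zsk}. Their derivation expands a joint probability over all HOL packets, compares a family of conditional Markov chains to argue that these packets are independent, and solves global balance equations for the marginals. Independence is the delicate step, as the next example shows.

\begin{example}\label{ex:priority}
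Take two queues and give priority to the first. A HOL packet of the second queue leaves when its own channel is ON and the channel of the first queue's HOL packet is OFF. Its departure probability therefore depends on the flow at the head of the first queue. Thus, the HOL packets do not evolve independently. In particular, the conditional transition probabilities that are equated in \cite[Appendix~A]{zsk} can differ.
\hfill$\Box$
\end{example}

Nevertheless, the steady-state distribution found in \cite{zsk} is correct, and there is a direct reason for it. Flows with poor channels are over-represented at the head of a queue, and conditioning on the queue being ON removes this bias exactly. A transmission then exchanges a packet for a statistically identical one, whichever ON queue is served. Our contributions are these:
\begin{itemize}
\item We prove the steady-state characterization of \cite[Theorem~2]{zsk}, in the model of that paper and for every queue-state policy. One conditioning argument gives both the independence and the marginals, and it uses no outside result.
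\item The criterion for stability in \cite{zsk} is that arrival rates do not exceed steady-state service rates. As a separate matter, we prove that this criterion is equivalent to rate stability of the backlogs for policies that starve no queue. An example shows that this exception is needed.
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:region} contains the results and the short proof. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} summarizes. The backlogs are treated in Appendix~A.

\section{System Model}\label{sec:model}

We use the model of \cite{zsk} and spell out the conventions on which its calculations rely.

{\em Wireless Network Setup:} Time is slotted. There are $N$ FIFO queues, and queue $n$ carries a finite set $\Kset_n$ of flows. At most one packet is transmitted per slot.

{\em Flow Rates:} Flow $k$ of queue $n$ has arrival rate $\lambda_{n,k}>0$; flows of rate zero are omitted. We write
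\[
\lambda_n=\sum_{k\in\Kset_n}\lambda_{n,k},\qquad \alpha_{n,k}=\lambda_{n,k}/\lambda_n .
\]
The numbers $A_n(t)$ of arrivals to queue $n$ are i.i.d.\ over slots, with mean $\lambda_n$ and finite variance.

{\em Channel Model:} The channel $C_{n,k}(t)$ of a flow is ON with probability $\bar p_{n,k}>0$ and OFF with probability $p_{n,k}=1-\bar p_{n,k}$. The channel vector is i.i.d.\ over slots. Channels of different queues are independent, as in the factorization at the start of \cite[Appendix~A]{zsk}. Channels of the same queue may be dependent.

{\em Queue Structure and Scheduling:} The {\em label} $H_n(t)\in\Kset_n$ is the flow of the HOL packet of queue $n$. The {\em state} of the queue is $S_n(t)=C_{n,H_n(t)}(t)$. We write $H(t)$ for the vector of labels and $S(t)\in\Sset=\{\mathrm{ON},\mathrm{OFF}\}^N$ for the vector of states.

A {\em queue-state policy} uses fresh randomness to select queue $n$ with probability $\tau_n(S(t))$, where $\sum_n\tau_n(s)\le1$ for all $s\in\Sset$. If queue $n$ is selected and is ON, it is {\em served} and we set $g_n(t)=1$. Otherwise $g_n(t)=0$. The label of a served queue is replaced by an independent draw from $\alpha_n=(\alpha_{n,k})_{k\in\Kset_n}$, and all other labels stay as they are. Thus, $H(t)$ is a finite Markov chain.

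As in \cite{zsk}, every queue has a label in every slot, whatever its backlog. Physically, a dummy packet takes the head position when no real packet is available. Schedulers that skip empty queues are outside this model.

{\em Queue Evolution:} The backlog $Q_n(t)\ge0$ satisfies
\begin{align}
Q_n(t+1)&\le\max[Q_n(t)-g_n(t),0]+A_n(t),\label{eq:upper}\\
Q_n(t+1)&\ge Q_n(t)-g_n(t)+A_n(t).\label{eq:lower}
\end{align}
The first inequality is the one given in \cite{zsk}. The second says that packets leave only through service.

\section{Stability Region}\label{sec:region}

Following \cite{zsk}, the {\em stability region} of a policy is the set of rate vectors for which the arrival rate of each flow is at most its steady-state service rate
\[
\mu_{n,k}=P[H_n=k,\ g_n=1].
\]
We explain the idea for one queue, prove the general result, and then address uniqueness of the steady state and the behavior of the backlogs.

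\subsection{Single-FIFO Queue}

Consider one queue that is served whenever it is ON, and omit the index $n$. A packet of flow $k$ stays at the head for $1/\bar p_k$ slots on average. This suggests the distribution
\[
P[H=k]=\frac{\lambda_k}{\bar p_k\,r},\qquad r=\sum_l\frac{\lambda_l}{\bar p_l}.
\]
Under this distribution $P[H=k,\ S=\mathrm{ON}]=\lambda_k/r$. A departing label therefore has distribution $\alpha$, as does its replacement, so the distribution is stationary. Flow $k$ is served at rate $\lambda_k/r$, and the region is $r\le1$. This is \cite[Theorem~1]{zsk}.

\subsection{Arbitrary Number of Queues and Flows}

The same reasoning applies to the whole network. Define
\[
r_n=\sum_{k\in\Kset_n}\frac{\lambda_{n,k}}{\bar p_{n,k}},\qquad
\pi(h)=\prod_{n=1}^N\frac{\lambda_{n,h_n}}{\bar p_{n,h_n}\,r_n}.
\]
In the notation of \cite{zsk}, let $\rho_{n,k}(\mathrm{ON})=1$ and $\rho_{n,k}(\mathrm{OFF})=p_{n,k}/\bar p_{n,k}$.

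\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, $\pi$ is a stationary distribution of $H(t)$ under every queue-state policy $\tau$. In this steady state, $\mu_{n,k}$ equals the right-hand side of (\ref{eq:region}) below. Hence the stability region consists of the rates that satisfy, for all $n$ and $k\in\Kset_n$,
\begin{equation}\label{eq:region}
\lambda_{n,k}\le\frac{\lambda_{n,k}}{r_n}
\sum_{\substack{s\in\Sset\\ s_n=\mathrm{ON}}}\tau_n(s)
\prod_{m\ne n}\frac{\sum_{l\in\Kset_m}\lambda_{m,l}\,\rho_{m,l}(s_m)}{r_m}.
\end{equation}
\end{theorem}

These are the inequalities (6) of \cite[Theorem~2]{zsk}.

{\em Proof:} Suppose that $H(t)$ has distribution $\pi$. Then the pairs $(H_n,S_n)$ of slot $t$ are independent across $n$, and
\begin{equation}\label{eq:pair}
P[H_n=k,\ S_n=s_n]=\lambda_{n,k}\,\rho_{n,k}(s_n)/r_n .
\end{equation}
For $s_n=\mathrm{ON}$ this is proportional to $\lambda_{n,k}$, so
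\begin{equation}\label{eq:fresh}
P[H_n=k\mid S_n=\mathrm{ON}]=\alpha_{n,k}.
\end{equation}

Condition on $S(t)$ and on the scheduler's selection. Given $S(t)$, the selection is independent of $H(t)$. The labels are therefore still independent, and by (\ref{eq:fresh}) the label of each ON queue $n$ has distribution $\alpha_n$. The slot either changes no label, or replaces one of these ON labels by an independent draw from the same distribution. So $H(t+1)$ and $H(t)$ have the same conditional distribution. Averaging shows that $H(t+1)$ has distribution $\pi$.

Finally, independence of the pairs gives
\[
\mu_{n,k}=P[H_n=k,S_n=\mathrm{ON}]
\sum_{\substack{s\in\Sset\\ s_n=\mathrm{ON}}}\!\tau_n(s)\prod_{m\ne n}P[S_m=s_m],
\]
which by (\ref{eq:pair}) is the right-hand side of (\ref{eq:region}).
\hfill$\blacksquare$

\medskip
{\em Example~\ref{ex:priority} - continued:} Although the two labels interact, they are independent in any one slot of the steady state. By (\ref{eq:pair}), queue $n$ is ON with probability $\lambda_n/r_n$. The region of the priority policy is thus given by $r_1\le1$ and $r_2\le1-\lambda_1/r_1$.
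\hfill$\Box$

\subsection{From Service Rates to Backlogs}

Theorem~\ref{thm:main} reaches the point at which the proof in \cite{zsk} ends. That proof takes for granted that the steady state is unique and that comparing rates decides stability. We now justify both.

The network is {\em rate stable} if $Q_n(t)/t\to0$ almost surely for all $n$, from all initial labels and backlogs. A policy {\em starves} a queue if, from some initial label vector, that queue is almost surely never served.

\begin{theorem}\label{thm:backlog}
In the model of Section~\ref{sec:model}, fix a queue-state policy.
\begin{enumerate}
\item[(a)] If no queue is starved, then $\pi$ is the only stationary distribution, and the network is rate stable if and only if (\ref{eq:region}) holds. If a queue is starved, the network is not rate stable.
\item[(b)] If all $p_{n,k}>0$, then (\ref{eq:region}) excludes starvation, so (\ref{eq:region}) alone is equivalent to rate stability.
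\end{enumerate}
\end{theorem}

{\em Proof:} See Appendix~A.\hfill$\blacksquare$

When some channels are always ON, the inequalities need not exclude starvation.

\begin{example}
Take two queues with two flows each, whose channels are ON with probabilities $1$ and $1/2$. Let every flow have rate $x$, and serve a queue exactly when it is the only ON queue. Under $\pi$ each queue is ON with probability $2/3$, and (\ref{eq:region}) reads $x\le1/9$. However, if both initial labels have perfect channels, then both queues stay ON forever and nothing is transmitted. This is a second steady state, with zero service rates.
\hfill$\Box$
\end{example}

\section{Related Work}\label{sec:related}

The model, the distribution $\pi$, and the region (\ref{eq:region}) are due to Zhou, Seferoglu, and Koyuncu \cite{zsk}; the characterization is also announced in \cite{ita}. The only earlier proof we know is that of \cite[Appendix~A]{zsk}, which takes sixteen numbered displays. The convex inner bound and the control algorithms of \cite{zsk} are separate results that we do not revisit.

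HOL blocking in input-queued switches was analyzed by Karol, Hluchyj, and Morgan \cite{karol}. Parallel queues with ON/OFF connectivity and one flow per queue go back to Tassiulas and Ephremides \cite{te}. Soprano-Loto, Ayesta, and Verloop \cite{sav} recently rederived the stability region of that model by network flows. In \cite{te,sav}, connectivity evolves independently of the scheduler, so the feedback through the HOL packets does not arise.

The tools we use are classical. Redrawing a coordinate from its conditional distribution preserves a joint distribution; this is the principle of the Gibbs sampler \cite{geman} and of data augmentation \cite{tanner}. The marginals of $\pi$ are the length-biased distributions of renewal theory, and confirming a guessed product form by a local identity is in the tradition of Kelly \cite{kelly}. Dummy packets are a standard device for interacting queues \cite{rao}, and the backlog estimate in Appendix~A follows Loynes \cite{loynes}. Our contribution is to notice (\ref{eq:fresh}), which makes a FIFO transmission a Gibbs update given the queue states.

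\section{Conclusion}\label{sec:conclusion}

We derived the stability region of \cite{zsk} for queue-state policies from the fact that a departing HOL packet and its successor have the same distribution, given everything the scheduler sees. This fact replaces both the independence argument and the balance equations of the original proof. For policies that starve no queue, the region is exactly the set of rates at which the network is rate stable.

\begin{thebibliography}{99}

\bibitem{zsk} S. Zhou, H. Seferoglu, and E. Koyuncu, ``Flow control and scheduling for shared FIFO queues over wireless networks,'' arXiv:1601.07597, 2016.

\bibitem{ita} ``Blocking avoidance in wireless networks,'' in {\em Proc. Information Theory and Applications Workshop}, 2016, doi:10.1109/ITA.2016.7888173.

\bibitem{karol} M. Karol, M. Hluchyj, and S. Morgan, ``Input versus output queueing on a space-division packet switch,'' {\em IEEE Trans. Commun.}, vol.~35, pp.~1347--1356, 1987.

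\bibitem{te} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' {\em IEEE Trans. Inf. Theory}, vol.~39, pp.~466--478, 1993.

\bibitem{sav} N. Soprano-Loto, U. Ayesta, and I. M. Verloop, ``On the stability of scheduling under a randomly varying channel: insights from generalised network flows and cephoids,'' arXiv:2612.22505, 2026.

\bibitem{geman} S. Geman and D. Geman, ``Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images,'' {\em IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~6, pp.~721--741, 1984.

\bibitem{tanner} M. A. Tanner and W. H. Wong, ``The calculation of posterior distributions by data augmentation,'' {\em J. Amer. Statist. Assoc.}, vol.~82, pp.~528--540, 1987.

\bibitem{kelly} F. P. Kelly, {\em Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{rao} R. R. Rao and A. Ephremides, ``On the stability of interacting queues in a multiple-access system,'' {\em IEEE Trans. Inf. Theory}, vol.~34, pp.~918--930, 1988.

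\bibitem{loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' {\em Proc. Cambridge Philos. Soc.}, vol.~58, pp.~497--520, 1962.

\bibitem{norris} J. R. Norris, {\em Markov Chains}. Cambridge University Press, 1997.

\end{thebibliography}

\section*{Appendix A: Proof of Theorem~\ref{thm:backlog}}

We use the strong law of large numbers and the following ergodic theorem \cite[Sections~1.7 and~1.10]{norris}. An irreducible finite Markov chain has a unique stationary distribution, and from every initial state the time average of any function of the chain converges almost surely to its stationary mean.

(a) If queue $n$ is starved, then (\ref{eq:lower}) gives $\liminf_t Q_n(t)/t\ge\lambda_n>0$ from some initial state. Assume now that no queue is starved.

{\em Irreducibility.} For each $n$, choose a flow $h_n^*$ with the largest OFF probability in $\Kset_n$. From any label vector, some finite history of positive probability serves every queue: concatenate histories that serve queue $1$, then queue $2$, and so on. In this history, keep all states and selections, but change every newly drawn label of queue $n$ to $h_n^*$, for each $n$. The probability stays positive, because $\alpha_{n,h_n^*}>0$ and any state that is possible for some label of queue $n$ is possible for $h_n^*$. The modified history ends at $h^*$, so every label vector leads to $h^*$. Every label vector is also recurrent, since the stationary distribution $\pi$ is positive. Hence $H(t)$ is irreducible and $\pi$ is unique.

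{\em Backlogs.} The chain $(H(t),g(t))$ is then irreducible on its possible values. Fix $n$, and put
\[
\mu_n=\sum_{k\in\Kset_n}\mu_{n,k},\qquad X(t)=\sum_{v=0}^{t-1}\bigl(A_n(v)-g_n(v)\bigr).
\]
The two limit theorems give $X(t)/t\to d=\lambda_n-\mu_n$ almost surely. Moreover,
\begin{equation}\label{eq:sandwich}
X(t)\le Q_n(t)\le Q_n(0)+1+\max_{0\le u\le t}\,[X(t)-X(u)].
\end{equation}
The lower bound follows by summing (\ref{eq:lower}). For the upper bound, let $u<t$ be the last slot with $Q_n(u)<g_n(u)$. Summing (\ref{eq:upper}) from that slot gives $Q_n(t)\le1+X(t)-X(u)$. If there is no such slot, summing from slot $0$ gives $Q_n(t)\le Q_n(0)+X(t)$.

Since $\max_{u\le t}|X(u)-du|=o(t)$ and $Q_n(t)\ge0$, (\ref{eq:sandwich}) yields
\[
Q_n(t)/t\to\max[\lambda_n-\mu_n,0]\quad\text{almost surely}.
\]
By Theorem~\ref{thm:main}, $\mu_{n,k}/\lambda_{n,k}$ does not depend on $k$, so it equals $\mu_n/\lambda_n$. The limit is therefore zero exactly when (\ref{eq:region}) holds for queue $n$.

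(b) Since $\lambda_{n,k}>0$, (\ref{eq:region}) requires some $s\in\Sset$ with $s_n=\mathrm{ON}$ and $\tau_n(s)>0$. If all OFF probabilities are positive, this $s$ has positive probability under every label vector. Hence queue $n$ is not starved, and the equivalence follows from (a).
\hfill$\blacksquare$

\end{document}
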